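# A Complexity Trichotomy for Minimizing Guarded Factored Markov Decision Processes in Product Form

Claude

*Autonomous unpublished manuscript*

**Abstract**

Model minimization replaces a factored Markov decision process (FMDP) by its smallest equivalent model. The partition that defines this model is a product with one factor per action, so it can have exponentially many blocks and still have a short description. The known algorithm for the factors multiplies the product out. We ask when this can be avoided, and answer the question for guarded models. In these, the reward and each action's next-state distribution depend only on one guard apiece, a conjunction of literals and constraints from a fixed Boolean language. For every such language and every sufficiently large fixed guard width, we determine whether state equivalence is in P, coNP-complete or $\mathrm{C_=P}$-complete. The tractable case is that of conjunctions of literals, although the transition probabilities of its minimum model are #P-hard to compute. For unguarded FMDPs given by decision trees of size $n$, we build the $k$-block structural minimum model in time $n^{\log_2 k}$ times a polynomial in $k$ and the input length. Under the Strong Exponential Time Hypothesis, this exponent is optimal up to an additive constant.

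## 1 Introduction

A factored Markov decision process describes its states by Boolean fluents, and so specifies an exponentially large planning problem in little space (Boutilier, Dearden and Goldszmidt 1995). Model minimization (Dean and Givan 1997) merges the states that behave alike. Guo and Leong (2010) showed that the resulting *coarsest partition* is the product of the reward partition and one factor per action. Each factor coarsens the partition of the states that matters to its action. When these action partitions are small, the factors describe the answer in polynomial space. Guo and Leong's algorithm nevertheless visits every block of their product, and there may be exponentially many.

Earlier complexity results do not say whether this is necessary. Givan, Dean and Greig (2003) proved that minimization is NP-hard even when the minimum model is small. Goldsmith and Sloan (2000) proved that testing a proposed partition is $\mathrm{coNP^{PP}}$-complete. Both results allow a single action to distinguish exponentially many cases. The classifications of weighted counting problems (Dyer, Goldberg and Jerrum 2009; Bulatov et al. 2013) tell us when the probability of a conjunction is hard to compute. Minimization, however, asks only whether two lists of probabilities are equal, and we will see that this can be much easier than computing them.

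In this paper, we ask whether the factors can be found without forming their product. We first treat actions that distinguish two cases by a guard, and classify every Boolean language in which the guards may be written (Theorem 1). We also find a threshold in the number of fluents. The problem is polynomial when the reward and each action read two fluents, and $\mathrm{C_=P}$-complete when they read three (Theorem 2). Our algorithms allow any rational probabilities and any pattern of shared fluents. We then determine the cost of multiplying a product out, for inputs given by decision trees or ordered decision diagrams (Theorems 3 and 4).

## 2 Preliminaries

A state is a truth assignment to a set $X$ of fluents. For partitions $p$ and $p'$ of the states, $p*p'$ is their coarsest common refinement, and $p\le p'$ means that $p$ is coarser than $p'$. For a Boolean function $f$, we write $\langle f\rangle$ for the partition by the value of $f$. We identify Boolean functions with their indicators, and put $\chi_x=(-1)^x$ and $[q]=\{1,\dots,q\}$. A *cube* is a consistent conjunction of literals. Logarithms are to base 2.

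**Definition** An FMDP has $m$ actions, a partition $P_R$ with a reward for each block, and partitions $P_{a,x}$ for each action $a$ and fluent $x$. Each block of $P_{a,x}$ carries the probability that $x$ is true after $a$ is taken there. The new values of the fluents are independent, so the successor of $s$ under $a$ has a product distribution $\mu_{s,a}$.

All numbers are rational and written in binary, and $L$ is the length of the input. We write $[P_R]$ for the partition by reward value and put $S_a=\prod_x P_{a,x}$.

**Definition** Two distributions *agree on* a partition if they give the same probability to each block.

Agreement on a partition implies agreement on all coarser ones. By inclusion–exclusion, $\mu$ and $\nu$ agree on $\prod_{j\in[q]}\langle f_j\rangle$ if and only if

$$\mu(f_J)=\nu(f_J)\ \text{ for all }J\subseteq[q],\qquad\text{where } f_J=\textstyle\bigwedge_{j\in J}f_j. \tag{1}$$

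**Definition** A partition $p$ is *stable* if any states $s,s'$ in one block have equal rewards, and $\mu_{s,a}$ and $\mu_{s',a}$ agree on $p$ for every $a$. The coarsest stable partition is $P_C$. States in one block of $P_C$ are *equivalent*.

GapP is the class of differences of #P functions. It contains the polynomial-time integer functions and is closed under uniform exponential sums and polynomial products (Fenner, Fortnow and Kurtz 1994). The zero sets of GapP functions form the class $\mathrm{C_=P}$. A complete problem is to decide whether a circuit accepts exactly half of its inputs. This class is not contained in the polynomial hierarchy unless the hierarchy collapses (Toda 1991; Torán 1991).

We use the Exponential Time Hypothesis (ETH) in the form that 3-SAT with $D$ clauses has no $2^{o(D)}$ algorithm (Impagliazzo, Paturi and Zane 2001). Its strong form (SETH) says that there is no $\epsilon>0$ for which SAT with $v$ variables takes time $O(2^{(1-\epsilon)v})$ at every fixed clause width.

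## 3 The Factor Problem and Existing Solutions

Let $X'$ be the smallest set of fluents that contains those on which $P_R$ depends, and those on which $P_{a,x}$ depends for any $a$ and any $x\in X'$. Guo and Leong (2010, Theorems 1 and 3) give the formulas

$$P_S=P_R*\prod_a\prod_{x\in X'}P_{a,x},\qquad P_C=[P_R]*\prod_a P_a\quad\text{for some }P_a\le S_a. \tag{2}$$

Here $P_S$ is the *coarsest structural partition*, which is stable for all values of the parameters. We take the first formula as its definition. We call the $P_a$ *factors*.

**Definition** An FMDP is *explicit* if the input lists the blocks of $P_R$ with their rewards and the blocks of each $S_a$ with their distributions. Blocks may be given by formulas, trees or diagrams, and a listed block may be empty. The *equivalence problem* asks whether two given states of an explicit FMDP are equivalent.

In an explicit FMDP a factor is a grouping of the listed blocks. Once the factors are known, equivalence is decided by lookup, so hardness of equivalence implies hardness of finding them. Algorithm 1 is Guo and Leong's Algorithm 4 with the agreement test left unspecified. They perform that test separately for every block of $p$.

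**Algorithm 1** Factor Refinement

```
P_a ← the trivial partition, for every action a
repeat
    p ← [P_R] * ∏_a P_a, kept as a list of factors
    for all actions a do
        P_a ← the grouping that joins two blocks of S_a
              exactly when their distributions agree on p
until no P_a changes
```

**Definition** Let $T=\sum_a|S_a|$, counting listed blocks. A *refinement sequence* consists of groupings $Q_a^i$ of the blocks of $S_a$ for $0\le i\le T$. Each $Q_a^0$ is trivial. Blocks in different groups of $Q_a^{i+1}$ must have distributions that disagree on $Q^i=[P_R]*\prod_aQ_a^i$.

**Lemma 1** *Algorithm 1 keeps $p\le P_C$, and stops within $T+1$ rounds with $p=P_C$. Two states are inequivalent if and only if they are separated by the last partition of some refinement sequence.*

**Proof** Suppose $Q^i\le P_C$. The distributions of equivalent states agree on $Q^i$, so no $Q_a^{i+1}$ separates these states, and $Q^{i+1}\le P_C$. By induction, this holds throughout every refinement sequence.

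The iterates of Algorithm 1 satisfy the conditions on such a sequence. They become finer from round to round, because a finer $p$ gives finer groupings. Hence they are constant from round $T$ on. At the fixed point $p$ is stable, so $p\ge P_C$ as well. ∎

**Lemma 2** *The equivalence problem is in $\mathrm{C_=P}$.*

**Proof** For distributions $\mu,\nu$ and a partition $p$, put

$$\Delta=\sum_{B\in p}\bigl(\mu(B)-\nu(B)\bigr)^2=\sum_{u,u'\text{ in one block}}\bigl(\mu(u)-\nu(u)\bigr)\bigl(\mu(u')-\nu(u')\bigr).$$

When $p$ is a list of factors, we can test in polynomial time whether $u$ and $u'$ share a block. After clearing denominators, $\Delta$ is therefore a nonnegative GapP function. It is positive exactly when $\mu$ and $\nu$ disagree on $p$.

Consider all sequences of groupings that start trivially and whose last partition separates the given states. For each, multiply the values $\Delta$ of the disagreements that the definition requires. The sum of these products is a GapP function. By Lemma 1, it vanishes exactly when the states are equivalent. ∎

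Conversely, every agreement test occurs in a simple FMDP.

**Definition** Let $f_1,\dots,f_q$ be Boolean functions of fluents $Y$, and let $\mu,\nu$ be product distributions on $Y$. The FMDP $M(f;\mu,\nu)$ has two further fluents $z,c$, and its reward is $z$. For $j\in[q]$, action $a_j$ makes $z$ true with probability $2/3$ if $f_j$ holds and $1/3$ otherwise. Action $a_0$ draws $Y$ from $\mu$ if $c$ holds and from $\nu$ otherwise. All other new values are fair coins. Thus $S_{a_j}=\langle f_j\rangle$ and $S_{a_0}=\langle c\rangle$.

**Lemma 3** *Let $p=\prod_j\langle f_j\rangle$. In $M(f;\mu,\nu)$, we have $P_C=\langle z\rangle*p$ if $\mu$ and $\nu$ agree on $p$, and $P_C=\langle z\rangle*p*\langle c\rangle$ otherwise.*

**Proof** The reward forces $P_C\ge\langle z\rangle$, and action $a_j$ then forces $P_C\ge\langle f_j\rangle$. If $\mu$ and $\nu$ agree on $p$, then $\langle z\rangle*p$ is stable. Otherwise $a_0$ forces $P_C\ge\langle c\rangle$. The partition $\langle z\rangle*p*\langle c\rangle$ is stable because it refines $P_R$ and every $S_a$. ∎

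In particular, two states that differ only in $c$ are equivalent exactly when $\mu$ and $\nu$ agree on $p$.

## 4 Characterization of the Tractable Guards

We begin with actions that distinguish only two cases. Even then, $P_C$ can have $2^{m+1}$ blocks.

**Definition** Let $\Gamma$ be a finite set of nonempty Boolean relations. A *$\Gamma$-guard* is a conjunction of literals and of relations from $\Gamma$ applied to tuples of fluents. Its *width* is the number of fluents it mentions. An explicit FMDP is *$\Gamma$-guarded of width $d$* if each of $P_R$ and the $S_a$ is given as $\langle G\rangle$, for its own $\Gamma$-guard $G$ of width at most $d$.

**Theorem 1** *For $\Gamma$-guarded FMDPs of width $d$, exactly one of the following cases applies.*

1. *Every relation in $\Gamma$ is a cube. Then the factors can be computed in time $m^{\log d}L^{O(1)}$, which is polynomial for each fixed $d$. If $d$ is unrestricted, equivalence has no $L^{o(\log L)}$ algorithm under ETH.*
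2. *Every relation is a conjunction of literals, equalities and disequalities, and some relation is not a cube. Then equivalence is coNP-complete for every sufficiently large fixed $d$.*
3. *Some relation is not such a conjunction. Then equivalence is $\mathrm{C_=P}$-complete for every sufficiently large fixed $d$.*

The same methods give a threshold for action partitions of arbitrary shape.

**Theorem 2** *Consider explicit FMDPs in which $P_R$ and each $S_a$ depend on at most $d$ fluents apiece.*

1. *For $d=2$, the factors can be computed in polynomial time. Computing a transition probability between blocks of $P_C$ is nevertheless #P-hard, even for cube guards.*
2. *For $d=3$, equivalence is $\mathrm{C_=P}$-complete, even if each $S_a$ has at most two blocks and all probabilities lie in $\{1/3,1/2,2/3\}$.*

### 4.1 Testing agreement without the product

Both algorithms rest on the next lemma. Its first condition is modelled on results of Kahn, Linial and Samorodnitsky (1996) and Amano et al. (2003). They show that the number of solutions of a formula is determined by the counts for its subformulas with logarithmically many terms or clauses.

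**Lemma 4** *Let $\mathcal C$ be a set of cubes with at most $d\ge1$ literals each, and let $H$ be a graph on $X$. Let $p$ be the product of all $\langle C\rangle$ for $C\in\mathcal C$ and all $\langle x=y\rangle$ for edges $xy$ of $H$. For product distributions $\mu,\nu$, put $b_x=E_\mu\chi_x$ and $b'_x=E_\nu\chi_x$. Then $\mu$ and $\nu$ agree on $p$ if and only if:*

1. *$\mu(U)=\nu(U)$ for every conjunction $U$ of at most $1+\log d$ members of $\mathcal C$;*
2. *$b_xb_y=b'_xb'_y$ for all distinct $x,y$ in one component of $H$;*
3. *$b_x=b'_x$ whenever some $C\in\mathcal C$ with $\mu(C)>0$ omits $x$ but mentions a fluent in the component of $x$.*

**Proof** Suppose that $\mu$ and $\nu$ agree. Condition 1 is immediate. If $x$ and $y$ are connected, then $\chi_x\chi_y$ is constant on blocks, which gives condition 2. If also $C$ mentions $y$ but not $x$, then $E_\mu[C\chi_x\chi_y]=\pm\mu(C)b_x$, with the same sign under $\nu$. This gives condition 3.

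For the converse, we first extend condition 1 to all conjunctions. Write $U_K$ for the conjunction of $K\subseteq\mathcal C$, and suppose $J$ is minimal with $\mu(U_J)\ne\nu(U_J)$. Then $|J|>1+\log d$. One of the two probabilities is positive, so $U_J$ is consistent. By condition 1 for single cubes, each of its literals $\ell$ has positive probability under both distributions.

Give $\ell$ the weight $\log(\mu(\ell)/\nu(\ell))$. For $K\subseteq J$, the total weight of the distinct literals of $U_K$ is $W(K)=\log(\mu(U_K)/\nu(U_K))$. This is nonzero for $K=J$ and zero otherwise. For nonempty $I\subseteq J$, let $\alpha_I$ be the total weight of the literals that occur in every cube of $I$ and in no other cube of $J$. For every nonempty $K\subseteq J$,

$$\sum_{\emptyset\ne I\subseteq K}\alpha_I=W(J)-W(J\setminus K)=W(J).$$

Möbius inversion gives $\alpha_I=(-1)^{|I|+1}W(J)\ne0$. So each nonempty $I$ has a literal of its own, and each cube of $J$ has at least $2^{|J|-1}>d$ literals. This is a contradiction.

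The indicator of a block of $p$ is a product of factors $C$, $1-C$ and $(1\pm\chi_x\chi_y)/2$. It is therefore a linear combination of functions $U\prod_{x\in F}\chi_x$, where $U$ is a conjunction of members of $\mathcal C$ and $F$ meets each component of $H$ in an even number of fluents. If $\mu(U)=\nu(U)=0$, both expectations of this function vanish. Otherwise its expectation under $\mu$ is $\pm\mu(U)\prod b_x$, taken over the $x\in F$ that $U$ omits. The same formula, with the same sign, holds under $\nu$.

In a component that $U$ mentions, the factors match one by one by condition 3. In any other component, they match in pairs by condition 2. ∎

**Proof of Theorem 1, case 1** Each guard is a cube or is false, and each factor in Algorithm 1 is trivial or of the form $\langle C\rangle$. By Lemma 4 with no edges, an agreement test needs at most $(m+2)^{1+\log d}$ comparisons of probabilities of cubes. Since we may assume $d\le L$, Lemma 1 gives the time bound.

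For the lower bound, split the $D$ clauses of a 3-CNF formula into $t=\lceil\sqrt D\rceil$ groups of at most $t$ clauses. Add a fluent $x_I$ for each nonempty $I\subseteq[t]$. For each group $j$ and each satisfying assignment $A$ to the variables of that group, form the cube $A\wedge\bigwedge_{I\ni j}x_I$. The variables of the formula are fair under $\mu$ and $\nu$. Put $(\mu(x_I),\nu(x_I))=(2/3,1/3)$ for even $|I|$, and $(1/3,2/3)$ for odd $|I|$.

Consider a consistent conjunction $U$ whose cubes come from exactly the groups in $K$. Then

$$\log\frac{\mu(U)}{\nu(U)}=\sum_{I\cap K\ne\emptyset}(-1)^{|I|},$$

which is $-1$ for $K=[t]$ and $0$ otherwise. By (1), the distributions disagree exactly when the formula is satisfiable. Lemma 3 gives an instance with $L=2^{O(\sqrt D)}$, so an $L^{o(\log L)}$ algorithm would contradict ETH. ∎

**Proof of Theorem 2, part 1** Consider a partition of the four assignments to $x,y$. If at most one block has more than one element, the partition is the product of the $\langle C\rangle$ over its singleton blocks $C$. Otherwise it is $\langle x\rangle$, $\langle y\rangle$ or $\langle x=y\rangle$. So Lemma 4 with $d=2$ performs every test in Algorithm 1 in polynomial time.

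For the second claim, take a graph on $Y$ with one function $x\wedge y$ per edge, and let $\mu=\nu$ be uniform. In $M(f;\mu,\nu)$, consider the block where $z$ is true and all these functions are false. Action $a_0$ enters it with probability $2^{-|Y|-1}$ times the number of independent sets. Computing that number is #P-hard (Valiant 1979). ∎

As an example, read $a_j$ in $M(f;\mu,\nu)$ as a delivery along a route with two links, so that $f_j=x_j\wedge y_j$. Read $a_0$ as waiting and $c$ as the weather. Suppose the links $x_j,y_j$ open with probabilities $3/4,1/3$ in one kind of weather and $1/2,1/2$ in the other. With $q$ disjoint routes, $O(q^2)$ comparisons show that the weather is irrelevant, whereas the product has $2^{q+1}$ blocks. Now add the route $x_1\wedge y_2$. It too is open with probability $1/4$ in either weather. However, it is open together with route 1 with probability $1/12$ in one case and $1/8$ in the other. The test on pairs detects this and keeps $c$.

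### 4.2 The hard guards

A hard instance must make all the easy comparisons in (1) come out equal. We arrange this with auxiliary fluents, in the manner of the functional clones of Bulatov et al. (2013).

**Definition** A nonnegative function $h$ of Boolean variables $x$ is *realizable* if $\Pr_w[G(x,w)]=\gamma h(x)$ for some $\Gamma$-guard $G$, some rational product distribution on auxiliary variables $w$, and some constant $\gamma>0$.

Literals are realizable. Realizable functions are closed under products, under fixing a variable, and under summing out a variable with positive rational weights.

Let $h_1,\dots,h_q$ be functions from a fixed finite list of realizable functions, applied to tuples of fluents. Realize them by guards with disjoint auxiliary fluents, distributed identically under $\mu$ and $\nu$. These guards have bounded width, and (1) becomes

$$E_\mu\prod_{j\in J}h_j=E_\nu\prod_{j\in J}h_j\quad\text{for all }J\subseteq[q]. \tag{3}$$

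By Lemma 3, it suffices to prove hardness of (3).

**Lemma 5** *In case 2 of Theorem 1, equality is realizable. In case 3, one of the relations $x\vee y$, $x\to y$, $\neg x\vee\neg y$ and $x_1\oplus x_2\oplus x_3=0$ is realizable.*

**Proof** A relation is *affine* if it is defined by linear equations over $GF(2)$. We use the following result (Creignou, Khanna and Sudan 2001, Lemma 5.30; see also Dyer, Goldberg and Jerrum 2010, Lemma 15). If $R$ is not affine, then some conjunction of $R$-constraints and negative literals implements one of the first three relations. That is, each tuple of that relation has exactly one satisfying extension to the auxiliary variables, and other tuples have none. Making the auxiliary variables fair gives a realization.

We may thus assume that every $R\in\Gamma$ is affine, as is always true in case 2. The sets of coordinates whose parity is constant on $R$ form a vector space, spanned by its minimal nonempty members. The equations of these minimal sets define $R$. For a minimal set $F$, the projection of $R$ to $F$ satisfies no other nontrivial equation, and its fibres have equal size. Summing out the other coordinates therefore realizes the equation on $F$.

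In case 2, some minimal $F$ has at least two elements. Fixing all but two gives equality or disequality, and two disequalities in series give equality. In case 3, some minimal $F$ has at least three elements, and we obtain an equation in three variables. If its right side is 1, fixing one variable to 0 gives disequality, which we use to negate a variable. ∎

**Proof of Theorem 1, case 2** A conjunction of guards is a system of literals, equalities and disequalities. Each connected component has at most two solutions, so its probability can be computed in polynomial time. Inequivalence is therefore certified by a refinement sequence, together with a set $J$ violating (1) for each required disagreement. Hence equivalence is in coNP.

Given a 3-CNF formula with clauses $1,\dots,D$, add fluents $r_0,\dots,r_D$. For each literal $\ell$ of clause $j$, take the realizable function $\ell\wedge(r_{j-1}=r_j)$. All fluents are fair, except that $\mu(r_0)=\mu(r_D)=\nu(r_D)=2/3$ and $\nu(r_0)=1/3$.

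Any $i<D$ of the equalities hold with probability $2^{-i}$ under both distributions, because no component contains both biased fluents. All $D$ of them hold with probability $\frac59 2^{1-D}$ under $\mu$ and $\frac49 2^{1-D}$ under $\nu$. The literals are independent of the $r_j$. So (3) fails exactly when a consistent set of literals meets every clause, that is, when the formula is satisfiable. ∎

The remaining reductions start from a standard signed counting problem.

**Lemma 6** *The following problem is $\mathrm{C_=P}$-hard. Given functions $g_1,\dots,g_q$, each of two Boolean variables and with values in $\{0,\pm1\}$, decide whether $Z=E\prod_jg_j$ is zero when all variables are fair.*

**Proof** Given a circuit, introduce a variable for each gate and describe the gates by clauses of at most three literals. Sum $\chi_{\rm out}$ over the satisfying assignments, where out is the output variable. This sum vanishes exactly when the circuit accepts half of its inputs. The indicator of a clause $\bigvee_i\ell_i$ equals $\sum_{y\in\{0,1\}}\chi_y\prod_i(1-y\ell_i)$, with a fresh variable $y$. Substitute this for every clause, and pad the unary factors with a dummy variable. ∎

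The next lemma lets us insert a signed function into the probability of a guard.

**Lemma 7** *Assume case 3 of Theorem 1. Let $g$ take values in $\{0,\pm1\}$, and put $\sigma=(x_1-x_2)(x_3-x_4)\,g(x_5,x_6)$. There is a realizable function $e+\epsilon\sigma$, where $\epsilon>0$ and $e$ is invariant under each of the swaps $x_1\leftrightarrow x_2$ and $x_3\leftrightarrow x_4$.*

**Proof** We go through the relations of Lemma 5. Suppose that $x\vee y$ or $x\to y$ is realizable, and let $I\subseteq[6]$ be nonempty. Sum $w$ out of $\prod_{i\in I}(w\vee x_i)$ or $\prod_{i\in I}(w\to x_i)$ with suitable weights. This realizes $1+\lambda\prod_{i\in I}x_i$ for any rational $\lambda>0$.

Identify an assignment with its set of true variables. By Möbius inversion, a positive rational function $h$ satisfies

$$h(x)=h(\emptyset)\prod_{I\ne\emptyset}\Bigl(1+(\kappa_I-1)\prod_{i\in I}x_i\Bigr),\qquad \kappa_I=\prod_{K\subseteq I}h(K)^{(-1)^{|I\setminus K|}}.$$

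So $h$ is realizable if every $\kappa_I>1$. The symmetric function $e(K)=2^{2^{|K|}-1}$ has every $\kappa_I=2$. By continuity, $e+\epsilon\sigma$ is realizable for small rational $\epsilon>0$. For $\neg x\vee\neg y$, use the same argument with true and false exchanged.

Suppose finally that the ternary equation is realizable. A chain of such equations computes the parity $\pi_I=\bigoplus_{i\in I}x_i$. Weighting the result realizes $\lambda^{\pi_I}$ for any rational $\lambda>0$. Since $\sigma$ is integer-valued, its Fourier expansion has the form $64\sigma=\sum_I n_I(1-2\pi_I)$ with integers $n_I$. Hence $\theta^\sigma$ is realizable for $\theta=2^{64}$. Now

$$\theta^\sigma=1+\Bigl(\frac{\theta+\theta^{-1}}2-1\Bigr)\sigma^2+\frac{\theta-\theta^{-1}}2\,\sigma,$$

and $\sigma^2$ is invariant under both swaps. ∎

**Proof of Theorem 1, case 3** Membership is Lemma 2. For hardness, take $g_1,\dots,g_q$ from Lemma 6 and add pairs of fluents $(r_i,r'_i)$ for $0\le i\le q$. Put $\delta_i=r_i-r'_i$ and $\sigma_j=\delta_{j-1}\delta_jg_j$. Let $h_j=e_j+\epsilon_j\sigma_j$ be given by Lemma 7. There are only 81 possible functions $g$, so a fixed finite list suffices.

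All fluents are fair except the two end pairs. Pair $q$ has probabilities $(2/3,1/3)$ under both distributions. Pair $0$ has probabilities $(2/3,1/3)$ under $\mu$ and $(1/3,2/3)$ under $\nu$.

Expand $\prod_{j\in J}h_j$ as the sum, over $K\subseteq J$, of the terms $\prod_{j\in K}\epsilon_j\sigma_j\prod_{j\in J\setminus K}e_j$. Swapping pair $i$ negates $\sigma_i$ and $\sigma_{i+1}$, where these exist, and changes no other factor. There are three kinds of terms.

- If $1\notin K$, the term is invariant under swapping pair $0$. This swap exchanges $\mu$ and $\nu$, so the two expectations are equal.
- If $1\in K\ne[q]$, then some $i<q$ has $i\in K$ and $i+1\notin K$. Swapping pair $i$ negates the term and preserves each distribution, so both expectations are zero.
- If $K=J=[q]$, the term is $\delta_0\delta_q\prod_{0<i<q}\delta_i^2\prod_j\epsilon_jg_j$. Its expectation is $\frac19 2^{1-q}Z\prod_j\epsilon_j$ under $\mu$, and the negative of this under $\nu$.

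Thus (3) holds exactly when $Z=0$. ∎

For three fluents we use a chain of masks, a device from the randomized encodings of Applebaum, Ishai and Kushilevitz (2006).

**Proof of Theorem 2, part 2** Membership is again Lemma 2. Take $g_1,\dots,g_q$ from Lemma 6, add fluents $w_1,\dots,w_q$ and $r_0,\dots,r_{q-1}$, and let $r_q$ be the constant 0. Put

$$A_j=\chi_{w_j}g_j,\qquad B_j=\chi_{r_{j-1}}\chi_{w_j}\chi_{r_j}.$$

Apply Lemma 3 to the conditions $A_j=1$, $A_j=-1$ and $B_j=1$, each of which depends on at most three fluents. All fluents are fair, except that $\mu(r_0)=1/3$ and $\nu(r_0)=2/3$.

The functions constant on blocks of the product are spanned by the monomials $\prod_jA_j^{\alpha_j}B_j^{\beta_j}$, with $\alpha_j\in\{0,1,2\}$ and $\beta_j\in\{0,1\}$. If $\beta_1=0$, the monomial omits $r_0$ and its two expectations are equal. If $\beta_1=1$, both vanish unless each $\chi_{w_j}$, and each $\chi_{r_j}$ with $0<j<q$, occurs to an even power. This forces every $\beta_j=1$, and then every $\alpha_j=1$. The remaining monomial is $\chi_{r_0}\prod_jg_j$, with expectations $Z/3$ and $-Z/3$. So the distributions agree exactly when $Z=0$. ∎

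## 5 A Minimization Algorithm with a Nearly Optimal Exponent

Outside the tractable cases, or when a planner needs the reduced model itself, we may still wish to multiply the product out. Guo and Leong's analysis charges each merging step a cost that depends only on $|S_a|$. By Theorem 2, however, the block probabilities compared in that step are #P-hard to compute in general. We now determine the full cost in terms of the number of blocks.

In this section, the input partitions are either all decision trees or all ordered decision diagrams with a common variable order. Each has at most $n$ nodes, and several leaves may belong to one block. We make no assumption about guards. To *build the model* of a stable partition is to output one state from each block, the rewards, and all transition probabilities between blocks.

**Theorem 3** *For inputs in this form:*

1. *The model of $P_S$ can be built in time $n^{\log k}(kL)^{O(1)}$, where $k=|P_S|$.*
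2. *If the $S_a$ are also given in this form, the same bound holds for $P_C$, with $k=|P_C|$.*
3. *In general, the model of $P_C$ can be built in time $L^{O(\log(2N)\log(2k))}$, where $k=|P_C|$ and $N=\max_a|S_a|$.*

Boufkhad et al. (2018) find the blocks generated by a family of sets in time polynomial in their number, using counting to test emptiness. They require a representation that is closed under intersection at bounded cost, such as cubes. Trees and diagrams grow under intersection, so we must also limit the number of sets intersected at once. We do this with a known form of the Sauer–Shelah lemma (see Anstee, Rónyai and Sali 2002), whose proof we include.

**Lemma 8** *Given a nonempty $V\subseteq\{0,1\}^q$, we can find in polynomial time a basis of the functions on $V$ that consists of monomials of degree at most $\log|V|$.*

**Proof** For $q=0$, take the monomial 1. Otherwise, let $V_0$ and $V_1$ be the sets of strings $u$ with $u0\in V$ and $u1\in V$, respectively. Take the basis for $V_0\cup V_1$, together with the last variable $y_q$ times the basis for $V_0\cap V_1$ if this set is nonempty. These are $|V|$ monomials, and the degree bound follows from $|V_0\cap V_1|\le|V|/2$.

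Given a function $g$ on $V$, interpolate $g(u1)-g(u0)$ on $V_0\cap V_1$ by a polynomial $h$ in the second basis. Then $g-y_qh$ does not depend on $y_q$ on $V$, so the first basis spans it. The total size of the sets at each level of the recursion is $|V|$, which gives the time bound. ∎

Algorithm 2 takes Boolean functions $f_1,\dots,f_q$. It represents a block of their product by its *pattern*, the string of values that the functions take there.

**Algorithm 2** Multiplying Out a Product

```
V ← {the empty string}
for j = 1, ..., q do
    find a monomial basis for V by Lemma 8
    for all patterns u in V do
        solve a linear system to write the indicator of u as Σ_J c_J f_J
        use it to find the uniform probabilities of u0 and u1
    V ← the extended patterns of positive probability
```

**Proof of Theorem 3** Suppose the product has at most $k$ blocks. Before step $j$, the set $V$ contains exactly the patterns of $f_1,\dots,f_{j-1}$, so $|V|\le k$. The expansion $\sum_Jc_Jf_J$ is then valid at every state. Its coefficients come from inverting a 0–1 matrix of order at most $k$.

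Each step thus needs polynomially many probabilities of conjunctions of $i\le1+\log k$ functions. Under a product distribution, one such probability costs $n^i(kL)^{O(1)}$. For trees, we sum over $i$-tuples of accepting leaves. For diagrams, we traverse the product diagram.

At the end, we expand each final pattern in the same way. This gives the probability of each block under any product distribution. We find a state in a block by fixing fluents one at a time while keeping that probability positive.

For part 1, compute $X'$ by testing whether the two restrictions of a tree or diagram at a fluent differ. Then apply Algorithm 2 to the block indicators of the partitions in the first formula of (2).

For part 2, use Algorithm 2 for the agreement tests in Algorithm 1. Each factor is obtained by relabelling the leaves of $P_R$ or $S_a$, and each $p$ has at most $k$ blocks by Lemma 1.

For part 3, first apply Algorithm 2 to each product $S_a$. This lists its blocks and their distributions. It also writes any union of those blocks as a linear combination of at most $N$ conjunctions, each of at most $\log N$ input indicators. Now proceed as in part 2. After expansion, a conjunction of $i\le1+\log k$ such unions costs $(Nn^{\log N})^i(NkL)^{O(1)}$. ∎

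The saving over storing blocks as diagrams can be very large. Let $f_j$ say that exactly $j$ of $x_1,\dots,x_q$ are true and that $x_j$ is one of them. Each $f_j$ has an ordered diagram of size $O(q^2)$, and the product has $q+1$ blocks, so Algorithm 2 takes time $q^{O(\log q)}$. Yet one block is the complement of the hidden weighted bit function, whose ordered diagrams have size $2^{\Omega(q)}$ in every order (Bryant 1991).

For fixed $t$ and $k\le2^{t+2}$, parts 1 and 2 of Theorem 3 take time $O(L^{t+c_0})$, with an absolute constant $c_0$. Our last result shows that the term $t$ is needed. It uses the splitting of variables into groups found in Pătraşcu and Williams (2010).

**Theorem 4** *Assume SETH, and fix an integer $t\ge2$ and $\epsilon>0$. On explicit FMDPs with $|P_S|\le2^{t+2}$, no algorithm running in time $O(L^{t-\epsilon})$ can*

1. *build the model of $P_S$, or that of $P_C$, from decision trees; or*
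2. *decide equivalence from ordered decision diagrams.*

**Proof** Take a CNF formula of fixed width with $v$ variables and $D=v^{O(1)}$ clauses. Split the variables into $t$ nearly equal groups, and add a fluent $y_i$ for each clause $i$. Let $g_j$ say that $y_i$ is true for every clause $i$ satisfied by the assignment to group $j$. It has a decision tree with $O(D2^{v/t})$ nodes. Both instances below have $L=2^{v/t}v^{O(1)}$ and $|P_S|\le2^{t+2}$, so it suffices to show that they decide satisfiability.

For part 1, let $\mu$ make the variables fair and each $y_i$ true with probability $\lambda=2^{-v-1}$. In either model of $M(g;\mu,\mu)$, add the probabilities under $a_0$ of the blocks on which all $g_j$ hold. The sum is $2^{-v}\sum_u\lambda^{\mathrm{sat}(u)}$, where $\mathrm{sat}(u)$ counts the clauses satisfied by the assignment $u$. Multiplying by $2^v\lambda^{-D}$ and reducing modulo $2^{v+1}$ gives the number of satisfying assignments.

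For part 2, add fluents $w_1,\dots,w_t$ and $r_0,\dots,r_{t-1}$, and write $r_t$ for $\bigoplus_iy_i$. Put

$$f_j=r_{j-1}\oplus r_j\oplus(w_j\wedge\neg g_j).$$

Order the formula's variables first and the $y_i$ next. A diagram for $f_j$ needs to remember only the assignment to group $j$ and a constant number of bits, so it has $O(D2^{v/t})$ nodes. Make all fluents fair, except that $\mu(r_0)=1/3$ and $\nu(r_0)=2/3$.

The distributions agree exactly when each $\prod_{j\in J}(-1)^{f_j}$ has the same expectation under both. If $1\notin J$, this product omits $r_0$. If $1\in J\ne[t]$, some fair $r_j$ with $0<j<t$ occurs exactly once, and both expectations vanish. For $J=[t]$, averaging over the $w_j$ leaves $\chi_{r_0}\prod_i\chi_{y_i}\prod_jg_j$. Given $u$, averaging over $y_i$ contributes $-1/2$ if $u$ satisfies clause $i$, and $0$ otherwise. The two expectations are thus $\pm\frac13(-\frac12)^D$ times the fraction of satisfying assignments. They are equal exactly when the formula is unsatisfiable, and Lemma 3 completes the reduction. ∎

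## 6 Discussion and Conclusion

We have determined when the product form of a guarded minimum model can be found without multiplying it out. For conjunctions of at most $d$ literals, it suffices to inspect $1+\log d$ guards at a time. At sufficiently large fixed width, equalities or disequalities make state equivalence coNP-complete, and any relation beyond these makes it $\mathrm{C_=P}$-complete. Guo and Leong remark that their factors have no closed form. Theorem 2 gives this remark a precise meaning: already with three fluents per action, no formula for the factors can be evaluated within the polynomial hierarchy unless the hierarchy collapses. When a product of trees or diagrams is multiplied out, each doubling of the number of blocks adds one to the exponent of the running time, and under SETH this rate cannot be improved.

One limitation is that Theorems 1 and 2 concern small action partitions. An action that preserves the values of many fluents has a large $S_a$, and for such models only Theorem 3 applies. We have also not optimized the guard widths in the hard cases of Theorem 1, so small widths remain unclassified for particular languages. Another open direction is a quantitative form of Lemma 4, which could make the same local tests useful for approximately homogeneous partitions.
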